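# Random Reshuffling with Gradient Compression at the Optimal Accelerated Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a strongly convex finite sum with condition number $\kappa$, stored on $M$ workers with $n$ samples each. The workers read their data by Random Reshuffling (RR). In each round, a worker computes one gradient and sends one message through an unbiased compressor with variance parameter $\omega$. For this setting, Sadiev et al. (2022) proved that DIANA-RR reaches accuracy $\varepsilon$ in $\widetilde{\mathcal O}(n(1+\omega)+(1+\omega/M)\kappa)$ rounds plus a term of order $1/\sqrt\varepsilon$, provided that every summand is strongly convex. We give a linearly convergent method that only requires convex summands and needs
$$\widetilde{\mathcal O}\Big(n+\omega+\Big(1+\frac{\sqrt n+\omega}{\sqrt M}\Big)\sqrt\kappa\Big)$$
rounds. For $M\ge2$, we show that no linear-span method improves on this by more than logarithmic factors, however it samples its data. To our knowledge, the rate is new even for sampling with replacement. When $n\gtrsim1+\omega$, the method also replaces the $n$ shift vectors per worker of DIANA-RR by $\mathcal O(\log 2\kappa)$ vectors.

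## 1 Introduction

In distributed training, $M$ workers keep their data locally and cooperate through a server to solve
$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1M\sum_{m=1}^Mf_m(x)\Big],\qquad f_m(x)=\frac1n\sum_{i=1}^nf_m^i(x).\tag{1}$$
We consider convex $L$-smooth losses $f_m^i$ whose average $f$ is $\mu$-strongly convex. We write $\kappa=L/\mu$ and denote the minimizer by $x_\star$. The goal is a point $x$ with $\mathbb E\|x-x_\star\|^2\le\varepsilon$.

### 1.1 Cost of a round: one gradient and one compressed message

In a *round*, the server broadcasts a vector. Each worker then evaluates at most one gradient $\nabla f_m^i$ and sends at most one compressed vector.

**Assumption 1.** For some $\omega\ge0$ and all $x$, the compressor satisfies $\mathbb E\,\mathcal Q(x)=x$ and $\mathbb E\|\mathcal Q(x)-x\|^2\le\omega\|x\|^2$. Every call uses fresh, independent randomness.

Data are read in *epochs*. In each epoch, every worker goes through its $n$ samples in a fresh, uniformly random order, independently of everything else. A worker may evaluate the gradient of its current sample at two points, and this counts as two rounds.

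### 1.2 Reshuffling with compression: from sublinear to linear rates

The main result of Sadiev et al. [1, Theorem 2 and Corollary 2] concerns DIANA-RR. If every $f_m^i$ is $\widetilde\mu$-strongly convex, that method needs
$$\widetilde{\mathcal O}\Big(n(1+\omega)+\Big(1+\frac\omega M\Big)\frac L{\widetilde\mu}+\frac{\sigma_{\rm rad}}{\sqrt{\varepsilon\widetilde\mu^3}}\Big)\tag{2}$$
rounds, where $\sigma_{\rm rad}$ measures the shuffling noise at $x_\star$. This rate is sublinear and not accelerated, and it contains the product $n\omega$. Each worker also stores $n$ shift vectors. For merely convex summands, the bound in the appendix of [1] contains a term that can be as large as $n\kappa$.

### 1.3 Two sources of noise: from a product to a sum

Variance reduction and momentum are the natural tools for improving (2), but there are two obstacles.

First, reshuffled gradients are conditionally biased, whereas accelerated variance-reduced methods rely on unbiasedness.

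Second, even with independent sampling, the usual analysis pays $\sqrt{P\kappa V}$ when the reference point is refreshed every $P$ rounds and the estimator has relative variance $V$. A refresh takes $P\ge n$ rounds, and compression gives $V=(1+\omega)/M$. The result is a term $\sqrt{n(1+\omega)\kappa/M}$, in which the costs of sampling and compression multiply. We show that they need only add.

### 1.4 Contributions

Define
$$\mathcal T=n+\omega+\Big(1+\frac{\sqrt n+\omega}{\sqrt M}\Big)\sqrt\kappa .\tag{3}$$

⋄ **The building block: two reference points per sample.** NEST-RR (Algorithm 1) reduces the error in a proximal subproblem by a constant factor in $\widetilde{\mathcal O}(n+\omega)$ rounds (Theorem 1). A slowly changing reference point controls sampling noise, and a quickly changing one controls compression noise. Each sample has its own momentum sequence, which moves only while that sample is unread. This handles the bias of RR.

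⋄ **The main result: an accelerated linear rate.** Acc-NEST-RR (Algorithm 2) solves (1) in $\widetilde{\mathcal O}(\mathcal T)$ rounds for all $n,M,\omega,\kappa$ (Theorem 2 and Corollary 1). It needs no bound on gradient variance or heterogeneity.

⋄ **The limit: a matching lower bound.** For $M\ge2$, every linear-span method needs $\Omega(\mathcal T)$ rounds, even with random access to the data (Theorem 3).

The improvement comes from a new method and does not apply to DIANA-RR itself. The results are theoretical, and the numerical constants are large and not optimized.

### 1.5 Related work

A recent survey [2] lists DIANA-RR and the iterate-compression methods of [3] as the known results on RR with compression. Liu [4] showed that uncompressed RR tolerates stepsizes of order $1/L$ for convex summands, with sublinear rates. Variance-reduced RR converges linearly [5, 6, 7], but these bounds are of order $n\kappa$ or larger.

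With independent sampling, VR-DIANA [8] adds variance reduction to DIANA [9] and converges linearly, without acceleration. ADIANA [10] is accelerated and has optimal communication complexity [11], but it uses full local gradients. Accelerated error-compensated methods [12, 13] handle finite sums, but their worst-case bounds contain $\omega\sqrt\kappa$ however large $M$ is.

Our construction borrows several ideas:

- The outer loop is an accelerated proximal point scheme, as in Catalyst [14]. Catalyst was combined with compression in [13].
- The inner loop uses SVRG differences [15] and the negative momentum of Katyusha and Varag [16, 17], together with a proximal term as in gradient sliding [18].
- Nested reference points appear in [19], and per-sample momentum points in [20].
- The shifts come from DIANA [9]. Multi-round compression comes from [21], and we make it unbiased as in [22].
- The lower bound adapts the chain constructions of [11, 23, 24].

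The new elements are the use of the two time scales $n$ and $\omega$ inside an accelerated method, and the analysis on the set of unread samples.

## 2 Algorithms and Convergence Theory

**Assumption 2.** Every $f_m^i$ is convex and $L$-smooth.

**Assumption 3.** The function $f$ is $\mu$-strongly convex, with $\mu>0$.

We index samples by $j=(m,i)\in J=[M]\times[n]$ and write $f_j=f_m^i$ and $N=Mn$. The samples of worker $m$ form the set $J_m$. For $U\subseteq J$, let $\operatorname{av}_U a_j=|U|^{-1}\sum_{j\in U}a_j$. The Bregman divergence is $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

A sample is *unread* if it has not yet been read in the current epoch. When an epoch ends, all samples become unread again.

Some vectors must be sent more accurately than one message allows. For $\delta\in(0,1)$, let $R_\delta=\lceil(1+\omega)\ln\frac{1+\omega}\delta\rceil$. Given a vector $a$, set $u_0=0$ and
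$$u_r=u_{r-1}+\frac{\mathcal Q(a-u_{r-1})}{1+\omega}\quad(1\le r<R_\delta),\qquad \mathcal C_\delta(a)=u_{R_\delta-1}+\mathcal Q(a-u_{R_\delta-1}).$$
Sending $\mathcal C_\delta(a)$ takes $R_\delta$ rounds, and we count all of them.

### 2.1 Algorithm NEST-RR

Let $B_0=\lceil\omega\rceil+128$. The method runs $K$ blocks of $B$ steps, $T=KB$ steps in all, and uses a threshold $\bar\ell$.

- **Case I, $n\ge4B_0$:** take $B=B_0$, $K=\lfloor n/(4B)\rfloor$ and $\bar\ell=T$.
- **Case II, $n<4B_0$:** take $B=n\lceil B_0/n\rceil$, $K=1$ and $\bar\ell=T/2$.

In both cases,
$$\tau=\frac1B,\qquad\theta=\frac{64}T,\qquad\lambda=\mu+2\theta^2L+\frac{2\theta^2(1+\omega)BL}M+\frac{2^{19}L}N .\tag{4}$$
Given a center $c$, the method approximates
$$p=\arg\min_x\Big\{f(x)+\frac\lambda2\|x-c\|^2\Big\}.$$

---

**Algorithm 1: NEST-RR**

**Input:** center $c$, point $z$, reference points $v=(v_j)_{j\in J}$, shifts $h=(h_m)_{m\in[M]}$. The server knows the average shift.

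1. During one epoch, worker $m$ computes $G_m=\operatorname{av}_{J_m}\nabla f_j(v_j)$. It then sends $\mathcal C_{1/(17n)}(G_m-h_m)$ and adds this vector to $h_m$ to obtain $h_m^+$. The server obtains $\bar h^+=\frac1M\sum_mh_m^+$.

2. Start a new epoch and set $w_j=v_j$ for all $j$.

3. For blocks $k=0,\dots,K-1$, do (a)–(c).

   **(a)** If $k=0$, set $G=\bar h^+$. Otherwise, worker $m$ reads the set $\mathcal B_m$ of its next $B$ samples, and the server forms
   $$G=\bar h^++\frac1M\sum_{m}\mathcal C_{1/B}\big(\operatorname{av}_{\mathcal B_m}[\nabla f_j(w_j)-\nabla f_j(v_j)]\big).$$

   **(b)** Set $z_0=z$ and $x_j^0=w_j$. For $i=0,\dots,B-1$, let $U_i$ be the set of unread samples and $s_i=|U_i|/N$. For $j\in U_i$, define
   $$y_j^i=(1-\theta-\tau)x_j^i+\theta z_i+\tau w_j,\qquad\Delta_j^i=\nabla f_j(y_j^i)-\nabla f_j(w_j).$$
   Worker $m$ reads its next sample $j_m$, computes only $\Delta^i_{j_m}$, and sends $\mathcal Q(\Delta_{j_m}^i)$. The server sets
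   $$g_i=G+\frac1M\sum_m\mathcal Q(\Delta^i_{j_m}),\qquad z_{i+1}=\frac{z_i+\tau z_0+\theta s_i(c-g_i/\lambda)}{1+\tau+\theta s_i}.$$
   Set $x_j^{i+1}=y_j^i+\theta(z_{i+1}-z_i)$ for $j\in U_i$, and $x_j^{i+1}=x_j^i$ for the other $j$.

   **(c)** Update
   $$z\leftarrow\frac12\Big(z_B+\tau\sum_{i=1}^Bz_i\Big),\qquad w_j\leftarrow\frac12\Big(x_j^B+w_j+\tau\sum_{i:\,j\in U_i}(x_j^i-w_j)\Big).$$

4. Let $z^+$ be the average of the points $z_{i+1}$ over all $T$ steps, with weights proportional to $s_i$. Let $\ell_j$ be the number of these steps with $j\in U_i$. If $\ell_j\ge\bar\ell$, let $v_j^+$ be the mean of $x_j^i$ over those $\ell_j$ steps. Otherwise, let $v_j^+=v_j$. Pass over the remainder of an unfinished epoch.

**Output:** $(z^+,v^+,h^+)$.

---

The per-sample sequences need not be stored explicitly in Case I; see Corollary 1. To measure progress, define
$$\phi_j(x)=D_{f_j}(x,p),\qquad H_p(h)=\frac1{LM}\sum_{m}\|h_m-\nabla f_m(p)\|^2,$$
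and the Lyapunov function
$$\Psi(z,v,h)=\lambda\|z-p\|^2+2\operatorname{av}_J\phi_j(v_j)+\frac1{16}H_p(h).\tag{5}$$

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 uses $\mathcal O((n+\omega)\log(2+\omega))$ rounds, and for every input*
$$\mathbb E\,\Psi(z^+,v^+,h^+)\le\tfrac34\Psi(z,v,h).$$

In (4), the compression variance $(1+\omega)/M$ is multiplied by the block length $B=\mathcal O(1+\omega)$ rather than by the epoch length. This removes the product described in Section 1.3.

### 2.2 Algorithm Acc-NEST-RR

Set
$$q=\sqrt{\frac\mu{\mu+\lambda}},\qquad\bar\kappa=\frac{L+\lambda}\mu,\qquad S=\Big\lceil4\ln\frac{192\bar\kappa}{q^3}\Big\rceil .$$

---

**Algorithm 2: Acc-NEST-RR**

**Input:** starting point $x_0$. Set $u_0=x_0$ and $h_m=0$ for all $m$.

For $t=0,1,\dots$:

1. Set $c=(x_t+qu_t)/(1+q)$. Set $z=c$ and $v_j=c$ for all $j$.
2. Repeat $S$ times: $(z,v,h)\leftarrow\text{NEST-RR}(c,z,v,h)$.
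3. Set $x_{t+1}=z$ and $u_{t+1}=x_t+(x_{t+1}-x_t)/q$.

---

**Theorem 2.** *Under Assumptions 1–3, Algorithm 2 satisfies, for every $t\ge0$,*
$$\mathbb E\|x_t-x_\star\|^2\le\Big(1-\frac q4\Big)^tR^2,\qquad R^2=4\kappa\|x_0-x_\star\|^2+\frac{\zeta_\star^2}{16L^2},$$
*where $\zeta_\star^2=\frac1M\sum_m\|\nabla f_m(x_\star)\|^2$.*

**Corollary 1.** *For $0<\varepsilon\le R^2/2$, Algorithm 2 reaches accuracy $\varepsilon$ within*
$$\mathcal O\Big(\Big[n+\omega+\Big(1+\frac{\sqrt n+\omega}{\sqrt M}\Big)\sqrt\kappa\Big]\log(2+\omega)\,\log(2\kappa)\,\log\frac{R^2}\varepsilon\Big)$$
*rounds. The server stores $\mathcal O(1)$ vectors. Besides its data and permutation, a worker stores $\mathcal O(\log2\kappa)$ vectors and $\mathcal O(n\log2\kappa)$ bits in Case I, and $\mathcal O(n)$ vectors in Case II.*

We have $\sqrt{n\kappa/M}\le n+\kappa$ and $\omega\sqrt{\kappa/M}\le\omega+\omega\kappa/M$. Hence $\mathcal T$ is at most a constant times the first two terms of (2), and the third term of (2) disappears.

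The table compares known worst-case bounds in our round model, without logarithmic factors.

| Method | Data access | Rounds |
|---|---|---|
| DIANA-RR [1] | RR | $n(1+\omega)+(1+\frac\omega M)\frac{L}{\widetilde\mu}+\frac{\sigma_{\rm rad}}{\sqrt{\varepsilon\widetilde\mu^3}}$ |
| VR-DIANA [8] | with replacement | $n+\omega+(1+\frac\omega M)\kappa$ |
| ADIANA [10, 11] | full gradients | $n+\omega+(n+\frac\omega{\sqrt M})\sqrt\kappa$ |
| Accelerated error compensation [12, 13] | with replacement | bounds at least $(1+\omega)\sqrt\kappa$ |
| **Acc-NEST-RR** | RR | $n+\omega+(1+\frac{\sqrt n+\omega}{\sqrt M})\sqrt\kappa$ |

For ADIANA, we charge $\mathcal O(n)$ rounds per iteration and let it average $n$ compressions of each message, which replaces $\omega$ by $\omega/n$.

For example, take $n=M$, $\omega=\sqrt M$ and $\kappa\ge M^2$. Our bound is then $\widetilde{\mathcal O}(\sqrt\kappa)$, while every other entry is at least $\sqrt{M\kappa}$. In general, compression with $\omega\le\sqrt{n+M}$ changes the coefficient of $\sqrt\kappa$ in (3) by at most a constant factor.

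### 2.3 Lower bound

A *linear-span method* starts at $x_0=0$ and works in the rounds of Section 1.1, subject to two rules:

- A worker's query points and compressor inputs lie in the span of the gradients it has computed and the vectors it has sent or received.
- The server's broadcasts and its output lie in the span of the messages it has received.

Coefficients and sample indices may depend arbitrarily on past gradients, past messages and independent randomness. In particular, the method need not use RR. Algorithm 2 with $x_0=0$ belongs to this class.

**Theorem 3.** *Let $M\ge2$, $n\ge1$, $\omega\ge0$ and $L>\mu>0$. For every linear-span method, there are a dimension, a compressor and a problem satisfying Assumptions 1–3 such that the output $\hat x$ after fewer than $\mathcal T/60$ rounds obeys*
$$\mathbb E\|\hat x-x_\star\|^2\ge\tfrac1{30}\|x_0-x_\star\|^2>0 .$$

Thus Corollary 1 is optimal in this class up to its logarithmic factors. We do not determine which of those factors are necessary.

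## References

[1] A. Sadiev, G. Malinovsky, E. Gorbunov, I. Sokolov, A. Khaled, K. Burlachenko, P. Richtárik. Federated optimization algorithms with random reshuffling and gradient compression. arXiv:2206.07021.

[2] K. Emmanouilidis. Random reshuffling: general analysis and improved rates. arXiv:2612.42798.

[3] G. Malinovsky, P. Richtárik. Federated random reshuffling with compression and variance reduction. arXiv:2205.03914.

[4] Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005.

[5] B. Ying, K. Yuan, A. H. Sayed. Variance-reduced stochastic learning under random reshuffling. arXiv:1708.01383.

[6] G. Malinovsky, A. Sailanbayev, P. Richtárik. Random reshuffling with variance reduction: new analysis and better rates. arXiv:2104.09342.

[7] X. Huang, K. Yuan, X. Mao, W. Yin. Improved analysis and rates for variance reduction under without-replacement sampling orders. arXiv:2104.12112.

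[8] S. Horváth, D. Kovalev, K. Mishchenko, S. Stich, P. Richtárik. Stochastic distributed learning with gradient quantization and variance reduction. arXiv:1904.05115.

[9] K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269.

[10] Z. Li, D. Kovalev, X. Qian, P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. ICML, 2020.

[11] Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: when and how much? NeurIPS, 2023.

[12] X. Qian, P. Richtárik, T. Zhang. Error compensated distributed SGD can be accelerated. NeurIPS, 2021.

[13] X. Qian, H. Dong, T. Zhang, P. Richtárik. Catalyst acceleration of error compensated methods leads to better communication complexity. arXiv:2301.09893.

[14] H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.

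[15] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[16] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. JMLR, 2018.

[17] G. Lan, Z. Li, Y. Zhou. A unified variance-reduced accelerated gradient method for convex optimization. NeurIPS, 2019.

[18] G. Lan. Gradient sliding for composite optimization. Mathematical Programming, 2016.

[19] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[20] K. Zhou, Q. Ding, F. Shang, J. Cheng, D. Li, Z.-Q. Luo. Direct acceleration of SAGA using sampled negative momentum. AISTATS, 2019.

[21] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.

[22] S. Horváth, P. Richtárik. A better alternative to error feedback for communication-efficient distributed learning. ICLR, 2021.

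[23] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[24] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[25] C. Lemaréchal, C. Sagastizábal. Practical aspects of the Moreau–Yosida regularization: theoretical preliminaries. SIAM Journal on Optimization, 1997.

## Appendix A. Auxiliary Lemmas

Every convex $L$-smooth function $\phi$ satisfies [23, Theorem 2.1.5]
$$\frac1{2L}\|\nabla\phi(x)-\nabla\phi(y)\|^2\le D_\phi(x,y)\le\frac L2\|x-y\|^2.\tag{6}$$

**Lemma 1.** *For every $a$, we have $\mathbb E\,\mathcal C_\delta(a)=a$ and $\mathbb E\|\mathcal C_\delta(a)-a\|^2\le\delta\|a\|^2$.*

*Proof.* Assumption 1 gives $\mathbb E\|b-\mathcal Q(b)/(1+\omega)\|^2\le\frac\omega{1+\omega}\|b\|^2$ for every $b$. Hence $\mathbb E\|a-u_r\|^2\le(\frac\omega{1+\omega})^r\|a\|^2$. The last message makes the result unbiased, with variance at most
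$$\omega\Big(\frac\omega{1+\omega}\Big)^{R_\delta-1}\|a\|^2\le(1+\omega)e^{-R_\delta/(1+\omega)}\|a\|^2\le\delta\|a\|^2.\qquad\square$$

Call $U\subseteq J$ *balanced* if $|U\cap J_m|$ does not depend on $m$. A *uniform balanced subset* of $U$ is obtained by choosing uniformly random subsets of the sets $U\cap J_m$, independently and of one fixed positive size.

**Lemma 2.** *Let $U'$ be a uniform balanced subset of a balanced set $U$, and let $(a_j)$ be fixed vectors. Then*
$$\mathbb E\operatorname{av}_{U'}a_j=\operatorname{av}_Ua_j,\qquad\mathbb E\|\operatorname{av}_{U'}a_j-\operatorname{av}_Ua_j\|^2\le\frac{\operatorname{av}_U\|a_j\|^2}{|U'|}.$$

*Proof.* The mean of $b$ draws without replacement is unbiased, and its variance is at most $1/b$ times the population variance (see, e.g., [1, Lemma 1]). Apply this to each worker with $b=|U'|/M$, and use independence across workers. $\square$

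**Lemma 3.** *The numbers $s_i$ are deterministic, and the following hold.*

1. *$\theta+\tau\le1$, $1+\omega\le B\le5B_0$, $T=\Theta(n+\omega)$, and $K\min\{B,n\}\ge n/8$.*
2. *The sum of $s_i$ over all $T$ steps is at least $T/2$.*
3. *$\mathbb P(\ell_j\ge\bar\ell)\ge1/2$ for every $j$.*

*Proof.* The number of samples read before each step is fixed in advance, so $s_i$ is deterministic. Since $T\ge B\ge128$, we have $\theta+\tau\le1$.

In Case I, $n/8\le T\le n/4$ and $\omega\le n$, which gives claim 1. Step 3 of Algorithm 1 reads at most $2KB\le n/2$ samples per worker. Thus every $s_i\ge1/2$. With probability at least $1/2$, a given sample $j$ is not read in step 3, and then $\ell_j=T$.

In Case II, $\max\{n,B_0\}\le B=T<B_0+n<5B_0$, which gives claim 1. The single block consists of $B/n$ complete epochs, and each contributes $(n+1)/2$ to $\sum_is_i$. Finally, $\ell_j$ is the sum of the positions of $j$ in $B/n$ independent permutations. Its distribution is symmetric about $\frac Bn\cdot\frac{n+1}2\ge T/2$. $\square$

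## Appendix B. Missing Proofs For NEST-RR

Fix the input of Algorithm 1, and write $\Psi$ for the value of (5) at this input. Each $\phi_j$ is convex, $L$-smooth and nonnegative, with $\phi_j(p)=0$. By (6) and the optimality of $p$,
$$\nabla\phi_j(x)=\nabla f_j(x)-\nabla f_j(p),\qquad\|\nabla\phi_j(x)\|^2\le2L\phi_j(x),\qquad\nabla f(p)=\lambda(c-p).\tag{7}$$

We reveal the permutations one sample at a time. Let $\mathcal F_k$ be the history at the start of block $k$. With $z$ and $w$ taken at that moment, define
$$P_k=\lambda\|z-p\|^2+2\operatorname{av}_J\phi_j(w_j).$$
Let $P_K$ be the same quantity after the last block. Then $\Psi=P_0+H_p(h)/16$.

**Lemma 4.** *Let $\eta=\bar h^+-\frac1M\sum_mG_m$. Then $\mathbb E\|\eta\|^2\le L\Psi/N$ and $\mathbb E H_p(h^+)\le2\Psi$.*

*Proof.* Jensen's inequality and (7) give $\frac1M\sum_m\|G_m-\nabla f_m(p)\|^2\le LP_0$. Young's inequality then gives
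$$\frac1M\sum_m\|G_m-h_m\|^2\le17LP_0+\frac{17}{16}LH_p(h)=17L\Psi .$$
By Lemma 1, the errors $h_m^+-G_m$ are independent and centered, and $\frac1M\sum_m\mathbb E\|h_m^+-G_m\|^2\le L\Psi/n$. Therefore $\mathbb E\|\eta\|^2\le L\Psi/(Mn)$ and $\mathbb EH_p(h^+)\le P_0+\Psi/n\le2\Psi$. $\square$

The next lemma splits the error of $G$ into a small bias and a larger centered part.

**Lemma 5.** *In block $k$, there are an $\mathcal F_k$-measurable vector $b$ and vectors $e_0,\dots,e_{B-1}$ with $\mathbb E[e_i\mid\mathcal F_k]=0$ such that*
$$G-\nabla f(p)-\operatorname{av}_{U_i}\nabla\phi_j(w_j)=b+e_i\tag{8}$$
*and*
$$s_i\,\mathbb E\|b\|^2\le\frac{2L\Psi}N,\qquad s_i^2\,\mathbb E\|e_i\|^2\le\frac{80KL}N(\mathbb EP_k+\Psi).$$

*Proof.* Let $U$ be the unread set at the start of the block, and let $s=|U|/N$. Given $\mathcal F_k$, each $U_i$ is a uniform balanced subset of $U$. In Case I this holds because the block lies within one epoch. In Case II it holds because $U=J$. In particular, $s_i\le s$.

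Put $\alpha_j=\nabla\phi_j(v_j)$ and $\beta_j=\nabla\phi_j(w_j)$. By (7),
$$\operatorname{av}_J\|\alpha_j\|^2\le LP_0,\qquad\operatorname{av}_U\|\alpha_j\|^2\le\frac{LP_0}s,\qquad\operatorname{av}_U\|\beta_j\|^2\le\frac{LP_k}s .\tag{9}$$

For $k\ge1$, let $\mathcal B=\bigcup_m\mathcal B_m$, which is also a uniform balanced subset of $U$. Let $\eta'$ be the average of the $M$ compression errors in step 3(a), and set
$$e'=\operatorname{av}_{\mathcal B}(\beta_j-\alpha_j)-\operatorname{av}_U(\beta_j-\alpha_j)+\eta'.$$
For $k=0$ we have $\beta_j=\alpha_j$, and we set $e'=0$. In both cases,
$$G-\nabla f(p)=\eta+\operatorname{av}_J\alpha_j+\operatorname{av}_U(\beta_j-\alpha_j)+e'.$$
Thus (8) holds with
$$b=\eta+\operatorname{av}_J\alpha_j-\operatorname{av}_U\alpha_j,\qquad e_i=e'+e_i'',\qquad e_i''=\operatorname{av}_U\beta_j-\operatorname{av}_{U_i}\beta_j .$$
The vector $b$ is $\mathcal F_k$-measurable, and $\mathbb E[e_i\mid\mathcal F_k]=0$ by Lemmas 1 and 2.

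The set $U$ is a uniform balanced subset of $J$ and is independent of $\eta$. The vectors $\alpha_j$ are fixed by the input. Lemmas 2 and 4 therefore give
$$\mathbb E\|b\|^2\le\frac{L\Psi}N+\frac{LP_0}{sN},$$
which proves the first bound.

For $k\ge1$, given $\mathcal F_k$ and $\mathcal B$, the vector $\eta'$ is centered. By Lemma 1, independence and Jensen's inequality, its second moment is at most $\frac1{MB}\operatorname{av}_{\mathcal B}\|\beta_j-\alpha_j\|^2$. With Lemma 2 and (9), we obtain for every $k$
$$\mathbb E[\|e'\|^2\mid\mathcal F_k]\le\frac{2\operatorname{av}_U\|\beta_j-\alpha_j\|^2}{MB}\le\frac{4L(P_k+P_0)}{sMB},\qquad\mathbb E[\|e_i''\|^2\mid\mathcal F_k]\le\frac{LP_k}{s_isN}.$$
Since $\|e_i\|^2\le2\|e'\|^2+2\|e_i''\|^2$ and $s_i\le s\le1$,
$$s_i^2\,\mathbb E\|e_i\|^2\le\frac{10L(\mathbb EP_k+P_0)}{M\min\{B,n\}}.$$
Lemma 3(1) now gives the second bound. $\square$

**Lemma 6.** *For block $k$, define*
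$$\Gamma_k=\sum_{i=0}^{B-1}\Big[\frac1N\sum_{j\in U_i}\phi_j(x_j^i)+\frac{\lambda s_i}2\|z_{i+1}-p\|^2\Big].$$
*Then*
$$\mathbb EP_{k+1}+\theta\,\mathbb E\Gamma_k\le\mathbb EP_k+\sum_{i=0}^{B-1}\Big[\frac{\theta s_i}{2\lambda}\mathbb E\|b\|^2+\frac{\theta^2Bs_i^2}{2\lambda}\mathbb E\|e_i\|^2\Big].$$

*Proof.* Write $r_i=\|z_i-p\|^2$. Fix a step $i$, and let $a_j=\nabla\phi_j(y_j^i)$ for $j\in U_i$.

*Step 1: the unread samples.* For $j\in U_i$, convexity and (6) give
$$\begin{aligned}\phi_j(y_j^i)&\le\phi_j(x_j^i)+\langle a_j,y_j^i-x_j^i\rangle,\\ \phi_j(y_j^i)&\le\langle a_j,y_j^i-p\rangle,\\ \phi_j(y_j^i)&\le\phi_j(w_j)+\langle a_j,y_j^i-w_j\rangle-\tfrac1{2L}\|\Delta_j^i\|^2.\end{aligned}$$
Add these with weights $1-\theta-\tau$, $\theta$ and $\tau$. By the definition of $y_j^i$, the inner products sum to $\theta\langle a_j,z_i-p\rangle$. Smoothness also gives
$$\phi_j(x_j^{i+1})\le\phi_j(y_j^i)+\theta\langle a_j,z_{i+1}-z_i\rangle+\frac{L\theta^2}2\|z_{i+1}-z_i\|^2 .$$
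Define
$$A_i=\frac1N\sum_{j\in U_i}\big[\phi_j(x_j^{i+1})-(1-\theta-\tau)\phi_j(x_j^i)-\tau\phi_j(w_j)\big].$$
Combining the inequalities, summing over $j\in U_i$ and using $\lambda\ge2\theta^2L$, we get
$$A_i\le\theta s_i\langle\operatorname{av}_{U_i}a_j,z_{i+1}-p\rangle+\frac\lambda4\|z_{i+1}-z_i\|^2-\frac{\tau s_i}{2L}\operatorname{av}_{U_i}\|\Delta_j^i\|^2.\tag{10}$$

*Step 2: the server update.* Let
$$\xi_i=\frac1M\sum_m\mathcal Q(\Delta_{j_m}^i)-\operatorname{av}_{U_i}\Delta_j^i,$$
and let $\mathbb E_i$ denote expectation given the history before step $i$. Given this history, the indices $j_m$ are independent and uniform on $U_i\cap J_m$. Hence
$$\mathbb E_i\xi_i=0,\qquad\mathbb E_i\|\xi_i\|^2\le\frac{1+\omega}M\operatorname{av}_{U_i}\|\Delta_j^i\|^2.\tag{11}$$
Since $\Delta_j^i=a_j-\nabla\phi_j(w_j)$, equations (7) and (8) give
$$g_i+\lambda(z_{i+1}-c)=\operatorname{av}_{U_i}a_j+\xi_i+b+e_i+\lambda(z_{i+1}-p).$$
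The definition of $z_{i+1}$ is equivalent to
$$\theta s_i\big(g_i+\lambda(z_{i+1}-c)\big)=\lambda(z_i-z_{i+1})+\lambda\tau(z_0-z_{i+1}).$$
Taking the inner product with $z_{i+1}-p$ yields
$$\begin{aligned}\theta s_i\langle\operatorname{av}_{U_i}a_j,z_{i+1}-p\rangle={}&\frac\lambda2\big(r_i-r_{i+1}-\|z_{i+1}-z_i\|^2\big)+\frac{\lambda\tau}2\big(r_0-r_{i+1}-\|z_{i+1}-z_0\|^2\big)\\&-\theta\lambda s_ir_{i+1}-\theta s_i\langle\xi_i+b+e_i,z_{i+1}-p\rangle.\end{aligned}\tag{12}$$

*Step 3: the three errors.* Young's inequality gives
$$\begin{aligned}-\theta s_i\langle\xi_i,z_{i+1}-p\rangle&\le-\theta s_i\langle\xi_i,z_i-p\rangle+\frac\lambda4\|z_{i+1}-z_i\|^2+\frac{\theta^2s_i^2}\lambda\|\xi_i\|^2,\\-\theta s_i\langle e_i,z_{i+1}-p\rangle&\le-\theta s_i\langle e_i,z_0-p\rangle+\frac{\lambda\tau}2\|z_{i+1}-z_0\|^2+\frac{\theta^2Bs_i^2}{2\lambda}\|e_i\|^2,\\-\theta s_i\langle b,z_{i+1}-p\rangle&\le\frac{\theta\lambda s_i}2r_{i+1}+\frac{\theta s_i}{2\lambda}\|b\|^2.\end{aligned}$$
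Both inner products on the right have mean zero. For the first, this follows from (11). For the second, $z_0$ is $\mathcal F_k$-measurable and $\mathbb E[e_i\mid\mathcal F_k]=0$.

Moreover, (11) and $\lambda\ge2\theta^2(1+\omega)BL/M$ imply
$$\frac{\theta^2s_i^2}\lambda\mathbb E_i\|\xi_i\|^2\le\frac{\tau s_i}{2L}\operatorname{av}_{U_i}\|\Delta_j^i\|^2.$$
Substituting (12) and these bounds into (10), we obtain
$$\mathbb E\Big[A_i+\frac{\theta\lambda s_i}2r_{i+1}\Big]\le\mathbb E\Big[\frac\lambda2(r_i-r_{i+1})+\frac{\lambda\tau}2(r_0-r_{i+1})+\frac{\theta s_i}{2\lambda}\|b\|^2+\frac{\theta^2Bs_i^2}{2\lambda}\|e_i\|^2\Big].\tag{13}$$

*Step 4: summation.* Let $z'$ and $w_j'$ be the points produced in step 3(c). Since $\tau B=1$, convexity gives
$$\sum_{i=0}^{B-1}\Big[\frac\lambda2(r_i-r_{i+1})+\frac{\lambda\tau}2(r_0-r_{i+1})\Big]=\lambda r_0-\frac\lambda2\Big(r_B+\tau\sum_{i=1}^Br_i\Big)\le\lambda r_0-\lambda\|z'-p\|^2.$$

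Let $I_j=\{i:j\in U_i\}$. Since $\tau|I_j|\le1$, the point $w_j'$ is a convex combination of $x_j^B$, $w_j$ and the points $x_j^i$ with $i\in I_j$. Therefore
$$2\phi_j(w_j')\le\phi_j(x_j^B)+\phi_j(w_j)+\tau\sum_{i\in I_j}\big(\phi_j(x_j^i)-\phi_j(w_j)\big).$$
The sequence $x_j^i$ starts at $w_j$ and moves only when $i\in I_j$. Hence, for every realization,
$$\begin{aligned}\sum_iA_i&=\operatorname{av}_J\Big[\phi_j(x_j^B)-\phi_j(w_j)+\tau\sum_{i\in I_j}\big(\phi_j(x_j^i)-\phi_j(w_j)\big)+\theta\sum_{i\in I_j}\phi_j(x_j^i)\Big]\\&\ge2\operatorname{av}_J\phi_j(w_j')-2\operatorname{av}_J\phi_j(w_j)+\frac\theta N\sum_i\sum_{j\in U_i}\phi_j(x_j^i).\end{aligned}$$
Summing (13) over $i$ and inserting these two estimates proves the lemma. $\square$

### Proof of Theorem 1

*Contraction.* Since $\theta B=64/K$, Lemmas 5 and 6 give
$$\mathbb EP_{k+1}+\theta\,\mathbb E\Gamma_k\le\mathbb EP_k+\frac L{\lambda NK}\big[64\Psi+40\cdot64^2(\mathbb EP_k+\Psi)\big].$$
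If $\mathbb EP_k\le2\Psi$, the last term is at most $\Psi/K$, because $64+120\cdot64^2\le2^{19}\le\lambda N/L$. We have $P_0\le\Psi$ and $\Gamma_k\ge0$, so induction gives
$$\mathbb EP_k+\theta\sum_{k'<k}\mathbb E\Gamma_{k'}\le\Big(1+\frac kK\Big)\Psi\qquad(0\le k\le K).$$
In particular, $\sum_k\mathbb E\Gamma_k\le2\Psi/\theta=T\Psi/32$.

By Jensen's inequality, Lemma 3(2) and $\bar\ell\ge T/2$, every realization satisfies
$$\lambda\|z^+-p\|^2+\frac2N\sum_{j:\,\ell_j\ge\bar\ell}\phi_j(v_j^+)\le\frac4T\sum_k\Gamma_k .$$
The right side has expectation at most $\Psi/8$.

The remaining samples keep their input points $v_j$, which are fixed. Lemma 3(3) therefore gives
$$\mathbb E\,\frac2N\sum_{j:\,\ell_j<\bar\ell}\phi_j(v_j)\le\operatorname{av}_J\phi_j(v_j)\le\frac\Psi2 .$$
Finally, $\mathbb EH_p(h^+)/16\le\Psi/8$ by Lemma 4. The three contributions add up to $3\Psi/4$.

*Number of rounds.* Steps 1 and 4 take at most $2n+R_{1/(17n)}$ rounds. Step 3 takes $\mathcal O(K(B+R_{1/B}))$ rounds. The inequality
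$$(1+\omega)\ln n\le n+(1+\omega)\ln(1+\omega)$$
gives $R_{1/(17n)}=\mathcal O((n+\omega)\log(2+\omega))$. By Lemma 3(1), $R_{1/B}=\mathcal O(B\log(2+\omega))$ and $KB=\mathcal O(n+\omega)$. This proves the stated count. $\square$

## Appendix C. Missing Proofs For Acc-NEST-RR

Let $F(c)=\min_x\{f(x)+\frac\lambda2\|x-c\|^2\}$ be the Moreau envelope of $f$. We use the following standard properties [25]:

- $F$ is $\lambda$-smooth, and $\nabla F(c)=\lambda(c-p)$.
- $F$ is $\mu'$-strongly convex, where $\mu'=\mu\lambda/(\mu+\lambda)=q^2\lambda$.
- $F\le f$, and $F$ has minimizer $x_\star$ with $F(x_\star)=f(x_\star)$.

Since $\lambda\ge\mu$, we have $\mu/2\le\mu'\le\mu$. Define
$$V(x,u)=F(x)-F(x_\star)+\frac{\mu'}2\|u-x_\star\|^2,\qquad V_t=V(x_t,u_t).$$
The next lemma is the usual estimate for Nesterov's method with an inexact step.

**Lemma 7.** *Let $c$ and $p$ be the center and the proximal point of iteration $t$. Then*
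$$V_{t+1}\le\Big(1-\frac q2\Big)V_t+\frac{2\lambda}q\|x_{t+1}-p\|^2 .$$

*Proof.* Let $g=\nabla F(c)$ and $u'=x_t+(p-x_t)/q$. Since $p=c-g/\lambda$ and $q(u_t-c)=c-x_t$, we have
$$u'=(1-q)u_t+qc-\frac g{q\lambda}.$$
Smoothness gives $F(p)\le F(c)-\|g\|^2/(2\lambda)$. Expanding the square and using convexity of $\|\cdot\|^2$ gives
$$\begin{aligned}\frac{\mu'}2\|u'-x_\star\|^2\le{}&\frac{(1-q)\mu'}2\|u_t-x_\star\|^2+\frac{q\mu'}2\|c-x_\star\|^2+\frac{\|g\|^2}{2\lambda}\\&+\langle g,\,q(x_\star-c)+(1-q)(x_t-c)\rangle .\end{aligned}$$
By strong convexity, the inner product is at most
$$qF(x_\star)+(1-q)F(x_t)-F(c)-\frac{q\mu'}2\|c-x_\star\|^2.$$
Adding these inequalities gives $V(p,u')\le(1-q)V_t$.

Now put $D=\sqrt{\lambda/2}\,\|x_{t+1}-p\|$. Smoothness and $\|\nabla F(p)\|^2\le2\lambda(F(p)-F(x_\star))$ imply
$$F(x_{t+1})-F(x_\star)\le\big(\sqrt{F(p)-F(x_\star)}+D\big)^2.$$
Since $u_{t+1}-u'=(x_{t+1}-p)/q$, we also have
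$$\frac{\mu'}2\|u_{t+1}-x_\star\|^2\le\big(\sqrt{\mu'/2}\,\|u'-x_\star\|+D\big)^2.$$
Apply $(a+D)^2\le\frac{a^2}{1-q/2}+\frac{2D^2}q$ to both bounds, add them, and use $\frac{1-q}{1-q/2}\le1-\frac q2$. $\square$

### Proof of Theorem 2

Let $H_t$ be the value of $H_{x_\star}(h)$ at the start of iteration $t$, and set
$$W_t=V_t+\frac q{64\bar\kappa}H_t.$$
Condition on the history at that moment. Let $\Psi_0$ and $\Psi_S$ be the values of (5) before and after the $S$ calls to Algorithm 1.

We have $\langle c-p,p-x_\star\rangle=\langle\nabla f(p),p-x_\star\rangle/\lambda\ge0$. Also, $c$ is a convex combination of $x_t$ and $u_t$. Hence
$$\|c-p\|^2+\|p-x_\star\|^2\le\|c-x_\star\|^2\le\frac{2V_t}{\mu'}\le\frac{4V_t}\mu .\tag{14}$$
Smoothness of the functions $f_m$ gives, for all $h$,
$$H_p(h)\le2H_{x_\star}(h)+2L\|p-x_\star\|^2,\qquad H_{x_\star}(h)\le2H_p(h)+2L\|p-x_\star\|^2.\tag{15}$$

Initially $z=v_j=c$. Thus (6), (14) and (15) yield
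$$\Psi_0\le(L+\lambda)\|c-p\|^2+\frac L8\|p-x_\star\|^2+\frac{H_t}8\le4\bar\kappa V_t+\frac{H_t}8\le\frac{8\bar\kappa}qW_t .$$
Since $\ln(4/3)\ge1/4$, the choice of $S$ gives $(3/4)^S\le q^3/(192\bar\kappa)$. Theorem 1 therefore implies
$$\mathbb E\Psi_S\le\frac{q^2}{24}W_t.$$

By Lemma 7, (14) and (15),
$$V_{t+1}\le\Big(1-\frac q2\Big)V_t+\frac2q\Psi_S,\qquad H_{t+1}\le32\Psi_S+8\bar\kappa V_t.$$
Consequently,
$$\mathbb EW_{t+1}\le\Big(1-\frac{3q}8\Big)V_t+\frac3q\mathbb E\Psi_S\le\Big(1-\frac q4\Big)W_t .$$

Take full expectations and iterate. We have $\|x_t-x_\star\|^2\le4W_t/\mu$. Moreover, $V_0\le L\|x_0-x_\star\|^2$ and $H_0=\zeta_\star^2/L$, so $4W_0/\mu\le R^2$. $\square$

### Proof of Corollary 1

*Rounds.* By Theorem 2, $\lceil\frac4q\ln\frac{R^2}\varepsilon\rceil$ iterations suffice. By Theorem 1 and Lemma 3(1), each takes $\mathcal O(ST\log(2+\omega))$ rounds.

Since $\theta\le1$ and $\theta^2(1+\omega)B\le64^2$, we have $\lambda=\mathcal O(L)$. Hence $S=\mathcal O(\log2\kappa)$. From (4),
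$$\frac{T^2}{q^2}=2T^2+\kappa\Big(2^{13}+\frac{2^{13}(1+\omega)B}M+\frac{2^{19}T^2}{Mn}\Big)=\mathcal O\Big((n+\omega)^2+\kappa\Big(1+\frac{n+\omega^2}M\Big)\Big).$$
Thus $T/q=\mathcal O(\mathcal T)$, which gives the bound on rounds.

*Memory.* The server keeps only the average shift and a constant number of iterates and running sums. In Case II, a worker keeps a constant number of vectors per sample.

In Case I, step 3 of Algorithm 1 lies within one epoch, so a sample that has been read is not queried again during that call. All samples that are still unread have undergone the same affine operations. For these samples, each of $w_j$, $x_j^i$, $y_j^i$ and the running sums has the form $\gamma v_j+a$, where the scalar $\gamma$ and the vector $a$ do not depend on $j$.

A sample with $\ell_j\ge\bar\ell=T$ belongs to every $U_i$. Hence one call either leaves $v_j$ unchanged or applies to it one common map $v\mapsto\gamma v+a$. Each outer iteration starts from $v_j=c$. Therefore $v_j$ can be recovered from $c$, at most $S$ common pairs $(\gamma,a)$, and $S$ bits that record which maps were applied to $j$. $\square$

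## Appendix D. Missing Proofs For the Lower Bound

### Proof of Theorem 3

In this proof, $x[r]$ denotes coordinate $r$ of $x$. The compressor keeps each coordinate independently with probability $1/(1+\omega)$ and multiplies the kept coordinates by $1+\omega$. It satisfies Assumption 1.

*The instances.* For $\sigma\in(0,1]$, put
$$\kappa'=1+\sigma(\kappa-1),\qquad\rho=\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1},\qquad r_\star=\Big\lfloor\frac{\sqrt{\kappa'}-1}2\Big\rfloor+1,\qquad d=2r_\star .$$
Then $r_\star\ge\sqrt{\kappa'}/3$. With the convention $x[0]=1$, define the *links*
$$\psi_r(x)=(x[r-1]-x[r])^2\quad(1\le r\le d),\qquad\psi_{d+1}(x)=(1-\rho)x[d]^2.$$
Assign link $r$ to a set $E_r\subseteq J$ of size $\sigma N$, and let
$$f_j(x)=\frac\mu2\|x\|^2+\frac{L-\mu}8\sum_{r:\,j\in E_r}\psi_r(x).$$
The links are convex and the Hessian of their sum is at most $8I$. Hence Assumptions 2 and 3 hold.

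The average is $f=\frac\mu2\|x\|^2+\frac{\sigma(L-\mu)}8\sum_r\psi_r$. Using $(1-\rho)^2/\rho=4/(\kappa'-1)$, one checks that $\nabla f$ vanishes at the point with coordinates $x_\star[r]=\rho^r$.

Since $1/\rho=1+2/(\sqrt{\kappa'}-1)$, we have $\rho^{r_\star-1}\ge e^{-1}$. Every $\hat x$ supported on the first $r_\star-1$ coordinates therefore satisfies
$$\|\hat x-x_\star\|^2\ge\rho^{2(r_\star-1)}\sum_{r=1}^{r_\star+1}\rho^{2r}\ge\frac{\|x_\star\|^2}{2e^2}.\tag{16}$$

*Progress along the chain.* Suppose that $x$ is supported on the first $r-1$ coordinates. Then all links after link $r$ have zero gradient at $x$. So $\nabla f_j(x)$ is supported on the first $r$ coordinates, and on the first $r-1$ coordinates unless $j\in E_r$.

We use three assignments of links. For each, we specify a number $\nu$ and times $t_r$, with $t_0=0$. We show that, given the history up to round $t_{r-1}<\infty$,
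$$\mathbb P(t_r-t_{r-1}\ge\nu/2)\ge1/2\qquad(1\le r\le r_\star).\tag{17}$$

**(a)** Take $\sigma=1$, $E_r=J$ and $\nu=1$. Let $t_r$ be the first round in which any node obtains a vector with a nonzero coordinate of index at least $r$. Supports grow by at most one coordinate per round, so (17) holds.

**(b)** Take $\sigma=1/N$ and $\nu=n$. Let $E_r=\{(1,i_r)\}$, where the indices $i_r$ are independent and uniform on $[n]$. Define $t_r$ as in (a). The gradients computed up to round $t_{r-1}$ do not depend on $i_r$. After that round, worker 1 can test one index per round, and a failed test excludes at most that index. Hence $\mathbb P(t_r-t_{r-1}\le k)\le k/n$, which gives (17).

**(c)** Take $\sigma=1/M$ and $\nu=1+\omega$. Let $E_r=J_m$ for the worker $m\equiv r\pmod M$. Let $t_r$ be the first round in which the *server* receives a nonzero coordinate of index at least $r$.

Up to that round, all broadcasts are supported on the first $r-1$ coordinates. By induction on rounds, so are the vectors of every worker other than the owner of link $r$. Because $M\ge2$, this owner does not hold link $r+1$, and its vectors remain supported on the first $r$ coordinates. Thus the server gains at most one new coordinate per round, and only if the owner's compressor keeps that coordinate. This has probability $1/(1+\omega)$ in each round, so a union bound gives (17).

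*Conclusion.* Call a gap $t_r-t_{r-1}$ long if it is at least $\nu/2$ or if $t_r=\infty$. By (17), the number of long gaps among the first $r_\star$ stochastically dominates a $\mathrm{Binomial}(r_\star,1/2)$ variable. So, with probability at least $1/2$,
$$t_{r_\star}\ge\frac{r_\star\nu}4\ge\frac{\nu\sqrt{\kappa'}}{12}.$$
By (16), any output produced in fewer than $\nu\sqrt{\kappa'}/12$ rounds has expected squared error at least $\|x_\star\|^2/(4e^2)\ge\|x_\star\|^2/30$. In (b), the point $x_\star$ does not depend on the indices $i_r$, so the bound also holds for some fixed choice of them.

Finally, $\kappa'\ge\max\{1,\sigma\kappa\}$. The largest of the three values of $\nu\sqrt{\kappa'}$ is therefore at least
$$\max\Big\{\sqrt\kappa,\ n,\ \sqrt{\frac{n\kappa}M},\ \omega,\ \omega\sqrt{\frac\kappa M}\Big\}\ge\frac{\mathcal T}5 .$$
Choosing the corresponding assignment proves the theorem. $\square$
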